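# A SHARP SMOOTHNESS THRESHOLD FOR THE MULTIPLIERS OF MINIMAX OPTIMAL CONTROL PROBLEMS WITH MIXED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a scalar mixed constraint imposed in every scenario of a minimax control problem with $n$ states and $k$ controls, whose linearization is of class $C^s$ in time. If $s\ge 2n$, the largest number of scenarios whose linearized constraints can be independent over the whole horizon is $kM/(M-n)$, where $M=\lfloor s/2\rfloor+1$, up to an additive error depending only on $n$ and $s$. If $s<2n$, two controls suffice for any compact metric space of scenarios. In that case, every nonnegative measure on time and scenarios with bounded time density is the unique multiplier of a linear-quadratic problem satisfying the Mangasarian–Fromovitz condition, with a bounded measurable cost coefficient. We also characterize the closed active sets on which some $C^\infty$ system is independent. It follows that, for every uncountable compact parameter set, the integrable multipliers asserted in a published weak maximum principle need not exist.

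**Mathematics Subject Classification.** 49K35, 49K15, 93C05.

*Keywords and phrases:* Minimax optimal control; mixed constraints; constraint qualifications; uniqueness of multipliers.

## 1. INTRODUCTION

This paper concerns the problem

$$
(P)\quad\begin{cases}
\text{Minimize } \max_{\alpha\in\mathcal A} g(x(1,\alpha),\alpha)+\int_0^1 f_0(t,u(t))\,dt\\
\text{over } u\in L^\infty([0,1];\mathbb R^k)\text{ such that, for each }\alpha\in\mathcal A,\\
\dot x(t,\alpha)=f(t,x(t,\alpha),u(t),\alpha)\ \text{ a.e.},\qquad x(0,\alpha)=x_0\in\mathbb R^n,\\
l(t,x(t,\alpha),u(t),\alpha)\le 0\ \text{ a.e.}
\end{cases}
$$

The function $l$ is scalar, and $\mathcal A$ is a compact metric space whose points we call scenarios. One further state variable, which we do not count in $n$, puts the cost in Mayer form.

Maximum principles for minimax problems without mixed constraints were obtained by Vinter [13], Karamzin *et al.* [11] and Scagliotti [12]. For a single scenario, regular mixed constraints have integrable multipliers and absolutely continuous costates [4, 5]. Singular multipliers are associated with nonregular constraints [2] and with pure state constraints, including robust ones [7].

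Aquino, de Pinho and Silva [1] brought the two subjects together. Their weak maximum principle asserts that there are a probability measure $\Lambda$ on $\mathcal A$, absolutely continuous costates $p(\cdot,\alpha)$ and integrable multipliers $r(\cdot,\alpha)$. They assume either a Mangasarian–Fromovitz condition or a full rank condition. The latter, which they always require of equality constraints, allows at most $k$ scenarios to be active at a time. They propose the search for other regularity conditions as future work.

We ask how far the rank condition can be weakened, and how much can be said about the multipliers. The property that the rank condition secures is *independence*: the linearized active constraints satisfy no nontrivial linear relation. Independence gives uniqueness of multipliers and, for equality constraints, normality. Both answers depend on the smoothness $s$ in time of the linearized data, and they change at $s=2n$.

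- For $s\ge2n$, at most $kM/(M-n)$ scenarios can be independent over the whole horizon, where $M=\lfloor s/2\rfloor+1$. The factor $M/(M-n)$ is optimal for every such $n$ and $s$ (Theorem 4.2).
- For $s<2n$ and $k=2$, any compact metric space of scenarios can be independent. Every nonnegative measure on $[0,1]\times\mathcal A$ with bounded time density is then a unique multiplier. That bound is the only restriction imposed by the Mangasarian–Fromovitz condition (Theorem 4.4).
- A closed active set admits an independent $C^\infty$ system if and only if the number of scenarios that remain active throughout a time interval is bounded (Theorem 4.5).

In particular, Theorem 4.4 of [1] fails for every uncountable $\mathcal A$, even if its stationarity condition is required only on average over the scenarios.

Independence is dual to approximate output tracking; see Zamorano and Zuazua [16] for time-invariant systems. The bound $k$, which we recover for very smooth data, is familiar from the theory of reproducibility [3]. Our upper bound follows the classical method of differentiating and counting unknowns [8, Sect. 2.3.8]. The lower bounds adapt the idea of true roughness of Friz and Shekhar [6], which builds on Hairer and Pillai [9]. Lemma 3.4 is an explicit instance of changing controllability indices by nonregular feedback [10]. Lemma 3.2 is the analogue of a standard fact in nonlinear programming [14]. We know of no earlier version of the threshold $2n$, the factor $M/(M-n)$ or the realization theorems.

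Section 2 fixes notation. Section 3 gives the hypotheses and four lemmas. Section 4 treats finite and then infinite parameter sets, and the proofs of the two realization theorems are deferred to Section 5.

## 2. PRELIMINARIES

We write $C^*(\mathcal A)$ for the finite signed Borel measures on $\mathcal A$, $\|\cdot\|$ for total variation, and $\langle\phi,\eta\rangle=\int\phi\,d\eta$. The standard basis vectors are $e_i$.

A function of $(t,\alpha)$ is regarded as a map from $[0,1]$ to $C(\mathcal A)$. For $s>0$, it is *of class* $C^s$ if this map has $\lfloor s\rfloor$ continuous derivatives and, when $s$ is not an integer, the last one is Hölder continuous with exponent $s-\lfloor s\rfloor$. We put $C^{m-}=\bigcap_{s<m}C^s$. Thus smoothness always refers to time.

Let $\mathfrak M$ be the space of finite signed Borel measures $\sigma$ on $[0,1]\times\mathcal A$ for which the time marginal of $|\sigma|$ is absolutely continuous. Such a measure disintegrates as $\sigma=\sigma_t(d\alpha)\,dt$, with $\int\|\sigma_t\|\,dt=\|\sigma\|$. Let $\mathfrak M_\infty$ be the subspace on which $\|\sigma_t\|$ is essentially bounded. It is the dual of $L^1([0,1];C(\mathcal A))$ [15, Ch. IV]. We say that $\sigma$ has *product form* if $\sigma\ll dt\otimes\Lambda$ for some probability measure $\Lambda$.

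A map $\pi:[0,1]\to C^*(\mathcal A)$ is called absolutely continuous if $\pi(t')-\pi(t)=\int_t^{t'}\sigma_\tau\,d\tau$ for some $\sigma\in\mathfrak M$. We then write $\dot\pi=\sigma_t$. By Fubini's theorem, the product rule holds for $\phi\pi$ when $\phi$ is of class $C^1$. The notation $\pi\in W^m$ means that $\pi,\dots,\pi^{(m-1)}$ are absolutely continuous.

## 3. BASIC HYPOTHESES AND AUXILIARY RESULTS

### 3.1. Hypotheses

The functions $f,f_0,l$ are Borel in $t$. They and their derivatives in $(x,u)$ are continuous in $(x,u,\alpha)$ and bounded on bounded sets. The functions $g$ and $\nabla_xg$ are continuous.

Along an admissible process $(\bar x,\bar u)$, put
$$A=\nabla_xf,\qquad B=\nabla_uf,\qquad C=\nabla_xl,\qquad D=\nabla_ul .$$
We call $(A,B,C,D)$ a *system* with $n$ states and $k$ controls. It is of class $C^s$ if its entries are. For nonlinear problems this involves the regularity of $\bar u$. The *active set* $\Gamma\subset[0,1]\times\mathcal A$ is the set where $l$ vanishes along the process, and $\Gamma_t$ is its section at time $t$.

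For $w\in L^\infty([0,1];\mathbb R^k)$, define
$$\dot z_w=Az_w+Bw,\qquad z_w(0,\alpha)=0,\qquad \mathcal Lw=Cz_w+Dw .$$
By Fubini's theorem, each $\sigma\in\mathfrak M$ determines $\gamma_\sigma\in L^1([0,1];\mathbb R^k)$ such that
$$\int\mathcal Lw\,d\sigma=\int_0^1\gamma_\sigma\cdot w\,dt\quad\text{for all }w. \tag{3.1}$$
The function $\gamma_\sigma$ is essentially bounded if $\sigma\in\mathfrak M_\infty$.

A *multiplier* is a pair $(\nu,\mu)$ of nonnegative finite measures with the following properties. The measure $\nu$ is concentrated on the scenarios that maximize $g(\bar x(1,\alpha),\alpha)$, the measure $\mu\in\mathfrak M$ is concentrated on $\Gamma$, and, with $\lambda=\nu(\mathcal A)$,
$$\int\nabla_xg\cdot z_w(1,\alpha)\,d\nu+\lambda\int_0^1\nabla_uf_0\cdot w\,dt+\int\mathcal Lw\,d\mu=0\quad\text{for all }w. \tag{3.2}$$
We say that $\mu$ is *the unique multiplier* if it occurs with $\lambda=1$ and every multiplier $(\nu',\mu')$ satisfies $\mu'=\nu'(\mathcal A)\mu$.

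To put (3.2) in adjoint form, take a probability measure $\Lambda$ that dominates $\nu$ and the $\mathcal A$-marginal of $\mu$. Write $\nu=\lambda(\alpha)\Lambda(d\alpha)$ and $\mu=\mu^\alpha(dt)\Lambda(d\alpha)$, and define costates by
$$-dp=A^\top p\,dt-C^\top\mu^\alpha(dt),\qquad -p(1,\alpha)=\lambda(\alpha)\nabla_xg. \tag{3.3}$$
Integration by parts turns (3.2) into
$$\int B^\top p\,d\Lambda-\int D^\top d\mu_t=\lambda\nabla_uf_0\quad\text{a.e.}$$
The multipliers in [1] correspond to the product form $\mu=-r(t,\alpha)\,dt\,d\Lambda$, with stationarity required in each scenario rather than on average.

### 3.2. Constraint qualifications

For inequality constraints, the Mangasarian–Fromovitz condition of [1] reads as follows, up to normalization.

**(MF)** There is $h\in L^\infty([0,1];\mathbb R^k)$ with $D(t,\alpha)h(t)\ge1$ for almost every $t$ and all $\alpha\in\Gamma_t$.

We say that a system is **independent on $\Gamma$** if the only $\sigma\in\mathfrak M$ concentrated on $\Gamma$ with $\gamma_\sigma=0$ is $\sigma=0$. It is **independent** if this holds with $\Gamma=[0,1]\times\mathcal A$.

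The full rank conditions of [1] make the rows $D(t,\alpha)$, $\alpha\in\Gamma_t$, uniformly linearly independent. By Gronwall's inequality, they imply independence on $\Gamma$.

### 3.3. Auxiliary results

**Lemma 3.1.** *Under (MF), every multiplier has $\mu\in\mathfrak M_\infty$.*

*Proof.* Take $w=\vartheta h$, with $\vartheta\ge0$ bounded. For a constant $K$ we have $|z_w(t,\alpha)|\le K\int_0^t\vartheta$ and, on $\Gamma$, $\mathcal Lw\ge\vartheta(t)-K\int_0^t\vartheta$. Since $\vartheta$ is arbitrary, (3.2) gives
$$\|\mu_t\|\le K'\lambda+K'\int_t^1\|\mu_\tau\|\,d\tau\quad\text{a.e.}$$
for some $K'$. The right-hand side is bounded. ∎

Given a system, a continuous function $\psi(t,\alpha)\ge0$ and a bounded function $\gamma$, consider the following instance of (P), with $g=0$:
$$
(LQ)\quad\begin{cases}\text{Minimize }\int_0^1\left(\tfrac12|u|^2-\gamma\cdot u\right)dt\\ \dot x=Ax+Bu,\quad x(0,\alpha)=0,\quad Cx+Du-\psi\le0.\end{cases}
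$$

**Lemma 3.2.** *Suppose that the system is independent on $\Gamma=\{\psi=0\}$. Let $\mu\in\mathfrak M_\infty$ be nonnegative and concentrated on $\Gamma$, and take $\gamma=\gamma_\mu$. Then $u=0$ is the unique global minimizer of (LQ), and $\mu$ is its unique multiplier.*

*Proof.* Let $u$ be admissible. By continuity in $\alpha$ and separability, $\mathcal Lu\le\psi$ outside a null set of times that does not depend on $\alpha$. Hence
$$\int\gamma\cdot u\,dt=\int\mathcal Lu\,d\mu\le\int\psi\,d\mu=0 .$$
The cost is therefore positive unless $u=0$. At $u=0$ the active set is $\Gamma$, and (3.2) for $(\nu',\mu')$ says that $\gamma_{\mu'-\nu'(\mathcal A)\mu}=0$. By independence, this holds exactly when $\mu'=\nu'(\mathcal A)\mu$. ∎

The next lemma provides a single equation that forces infinitely many unknowns to vanish.

**Lemma 3.3.** *For every compact metric space $\mathcal A$ and integer $m\ge1$, there is a function $q(t,\alpha)$ of class $C^{m-}$ with the following property. If $\pi\in W^m$ and $\langle q(t),\pi(t)\rangle=0$ for all $t$, then $\pi=0$.*

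*Proof.* Let $(\phi_j)$ be a sequence in the unit ball of $C(\mathcal A)$ in which each member of a countable dense subset occurs infinitely often. Put $\omega_j=2^{j^2}$ and
$$R(t)=\sum_{j\ge1}\frac{j!}{\omega_j}\sin(\omega_jt)\,\phi_j .$$
Since $\sum_j j!\,\omega_j^{\vartheta-1}<\infty$ for each $\vartheta<1$, the function $R$ is of class $C^{1-}$. Let $q$ be an $(m-1)$-fold primitive of $R$.

We first show that, for $t<1$ and $0\ne\eta\in C^*(\mathcal A)$,
$$\limsup_{h\downarrow0}h^{-1}|\langle R(t+h)-R(t),\eta\rangle|=\infty. \tag{3.4}$$
Choose $h_j\in(0,2\pi/\omega_j]$ with $|\sin\omega_j(t+h_j)-\sin\omega_jt|\ge1$. The terms of index other than $j$ contribute to $R(t+h_j)-R(t)$ a function of norm at most
$$h_j\sum_{i<j}i!+2\sum_{i>j}\frac{i!}{\omega_i}=o(j!/\omega_j).$$
For large $j$, the quotient in (3.4) at $h_j$ is thus bounded below by a positive constant times $j!\,(|\langle\phi_j,\eta\rangle|-o(1))$. Since $|\langle\phi_j,\eta\rangle|\ge\|\eta\|/2$ infinitely often, (3.4) follows.

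Now differentiate $\langle q,\pi\rangle=0$ a total of $m-1$ times:
$$\langle R,\pi\rangle=-\sum_{i=1}^{m-1}\binom{m-1}{i}\langle q^{(m-1-i)},\pi^{(i)}\rangle .$$
By Lebesgue's differentiation theorem, at almost every $t$ we have $\|\pi^{(i)}(t+h)-\pi^{(i)}(t)\|=O(h)$ for all $i\le m-1$. The derivatives of $q$ on the right are Lipschitz. At such a $t$, therefore, $\langle R(t+h)-R(t),\pi(t)\rangle=O(h)$, and (3.4) gives $\pi(t)=0$. Continuity finishes the proof. ∎

The last lemma converts $M$ chains of $n$ integrators into $n$ chains of $M$ integrators.

**Lemma 3.4.** *Let $M>n$. There are a subspace $E\subset(\mathbb R^M)^{n+1}$ of codimension $M-n$ and linear maps $\Xi_0,\dots,\Xi_M:(\mathbb R^M)^{n+1}\to\mathbb R^n$ with the following property. Suppose that $\pi\in W^{n,1}([0,1];\mathbb R^M)$ and that $J\pi=(\pi,\dots,\pi^{(n)})$ lies in $E$ almost everywhere. Then there is $\varphi\in W^{M,1}([0,1];\mathbb R^n)$ with $\varphi^{(i)}=\Xi_iJ\pi$ a.e. for $0\le i\le M$. Moreover, $\varphi=0$ only if $\pi=0$.*

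*Proof.* For $1\le j\le M$, let $Z_j\subset\{1,\dots,M\}$ consist of $j,\dots,j+n-1$, taken modulo $M$. Put
$$Q_j(\zeta)=\prod_{p\in\{1,\dots,M\}\setminus Z_j}(\zeta-p),\qquad a_j=(1,j,\dots,j^{n-1}).$$
For $\mathbb R^n$-valued $\varphi$, set $(V\varphi)_j=Q_j(d/dt)(a_j\cdot\varphi)$. The operator $V$ has order $M-n$. Hence there is a linear map $T$, between spaces of dimension $nM$, such that
$$T(\varphi,\dots,\varphi^{(M-1)})=(V\varphi,\dots,(V\varphi)^{(n-1)}).$$

We claim that $T$ is invertible. Any vector in its domain is the list of derivatives at $0$ of a function $\varphi=\sum_{p=1}^Me^{pt}b_p$. For this function,
$$(V\varphi)_j=\sum_{p\in Z_j}Q_j(p)(a_j\cdot b_p)e^{pt}.$$
If the vector lies in $\ker T$, Vandermonde's determinant gives $a_j\cdot b_p=0$ whenever $p\in Z_j$. Each $p$ belongs to $n$ of the sets $Z_j$, and the corresponding $a_j$ form a basis. Thus every $b_p$ vanishes, which proves the claim.

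Define the linear map $\Theta$ by $\Theta(\varphi,\dots,\varphi^{(M)})=(V\varphi,\dots,(V\varphi)^{(n)})$. If $\Theta(\xi_0,\dots,\xi_M)=(\eta_0,\dots,\eta_n)$, then
$$T(\xi_0,\dots,\xi_{M-1})=(\eta_0,\dots,\eta_{n-1}),\qquad T(\xi_1,\dots,\xi_M)=(\eta_1,\dots,\eta_n). \tag{3.5}$$
So $\Theta$ is injective, and its range $E$ has codimension $M(n+1)-n(M+1)=M-n$. Let $(\Xi_0,\dots,\Xi_M)$ be a left inverse of $\Theta$, and put $\xi_i=\Xi_iJ\pi$. By (3.5), $(\xi_0,\dots,\xi_{M-1})$ agrees a.e. with an absolutely continuous function whose derivative is $(\xi_1,\dots,\xi_M)$. Take $\varphi=\xi_0$. Then $\pi=V\varphi$. ∎

## 4. INDEPENDENCE AND MULTIPLIERS FOR THE PROBLEM (P)

Throughout this section, $M=\lfloor s/2\rfloor+1$. Thus $2M-2\le s<2M$, and $M>n$ exactly when $s\ge2n$.

### 4.1. Finite parameter sets

We begin with the obstruction, in a form that also applies to infinite $\mathcal A$.

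**Proposition 4.1.** *Consider a system of class $C^s$, $s\ge2n$, and an open interval $I\subset(0,1)$. Let $\Lambda$ be a finite nonnegative measure whose support has more than $kM/(M-n)$ points. Then there is a bounded Borel function $\varsigma$, vanishing outside $I\times\operatorname{supp}\Lambda$, such that $\sigma=\varsigma\,dt\,d\Lambda$ is nonzero and $\gamma_\sigma=0$.*

*Proof.* Put $m=M-1$. Choose an integer $N>kM/(M-n)$ and disjoint nonempty relatively open subsets $U_1,\dots,U_N$ of $\operatorname{supp}\Lambda$.

Let $w$ be smooth and let $y=\mathcal Lw$. Differentiating and using the state equation, we obtain
$$\partial_t^iy=C_iz_w+\sum_{j\le i}D_{ij}w^{(j)},\qquad 0\le i\le m.$$
The coefficients do not depend on $w$. They are of class $C^{2m-i}$, and hence of class $C^m$.

For $\mathbf a=(\alpha_1,\dots,\alpha_N)\in\prod_jU_j$, the vector $Y=(\partial_t^iy(t,\alpha_j))_{i,j}\in\mathbb R^{NM}$ therefore lies in the range of a matrix $F(t,\mathbf a)$ with $nN+kM$ columns. The choice of $N$ gives $nN+kM<NM$. The entries of $F$ and their first $m$ time derivatives are jointly continuous.

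Choose $(t_0,\mathbf a_0)\in I\times\prod_jU_j$ at which the rank of $F$ is maximal. The rank is constant on a neighbourhood $I'\times\prod_jU_j'$ of this point. After shrinking it, Cramer's rule gives a nowhere vanishing row $v=(v_{ij})$, as regular as $F$, with $vF=0$.

Let $i_0$ be the largest index $i$ for which some $v_{ij}(\cdot,\mathbf a_0)$ is not identically zero on $I'$. Say $v_{i_0j_0}(t_1,\mathbf a_0)\ne0$. Take $\chi\in C_c^\infty(I')$ equal to $(t-t_1)^{i_0}$ near $t_1$, and set
$$\varsigma_j(t,\mathbf a)=\sum_{i=0}^m(-\partial_t)^i(\chi v_{ij}).$$
These functions are continuous, and $\varsigma_{j_0}(t_1,\mathbf a_0)=(-1)^{i_0}i_0!\,v_{i_0j_0}(t_1,\mathbf a_0)\ne0$. Shrink the $U_j'$ so that all $\varsigma_j$ are bounded and $\varsigma_{j_0}$ has a fixed strict sign for $t$ near $t_1$. Integration by parts yields
$$\sum_j\int\varsigma_j(t,\mathbf a)\,y(t,\alpha_j)\,dt=\int\chi\,vY\,dt=0 .$$

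Integrate this identity over $\prod_jU_j'$ against $\Lambda^{\otimes N}$. We obtain $\int\mathcal Lw\,d\sigma=0$, where $\varsigma(t,\alpha_j)$ is defined on $U_j'$ by integrating $\varsigma_j$ over the other coordinates, and is zero off these sets. Each $U_j'$ has positive measure, so $\sigma\ne0$. Since $w$ was any smooth function, $\gamma_\sigma=0$. ∎

Let $\mathcal N(n,k,s)$ be the supremum of the cardinalities of finite sets $\mathcal A$ that admit an independent system of class $C^s$ with $n$ states and $k$ controls.

**Theorem 4.2.** *Let $n,k\ge1$ and $s>0$.*

i) *If $s<2n$ and $k\ge2$, then $\mathcal N(n,k,s)=\infty$.*

ii) *If $s\ge2n$, then*
$$\max\left\{k,\ M\left\lfloor\frac{k-M-2}{M-n}\right\rfloor\right\}\le\mathcal N(n,k,s)\le\frac{kM}{M-n}.$$
*In particular, $\mathcal N(n,k,s)=k$ when $s\ge2n(k+1)$.*

*The systems that give the lower bounds satisfy (MF).*

*Proof.* Assertion i) follows from Theorem 4.4 i) below, by adding unused controls. The upper bound in ii) is Proposition 4.1 with counting measure. It is smaller than $k+1$ when $M>n(k+1)$. The lower bound $k$ is given by $A=B=C=0$ and $D(\cdot,j)=e_j^\top$ for $1\le j\le k$.

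It remains to treat $G=\lfloor(k-M-2)/(M-n)\rfloor\ge1$. Let $\mathcal A=\{1,\dots,GM\}$. Take $C=-e_n^\top$ and the constant matrix $A$ for which $-A^\top p=(p_2,\dots,p_n,0)$. A measure $\sigma\in\mathfrak M$ is now a list of functions $\sigma_j\in L^1$. The solution of
$$-\dot p_j=A^\top p_j+C^\top\sigma_j,\qquad p_j(1)=0,$$
has the form $p_j=(\pi_j,\dots,\pi_j^{(n-1)})$, with $\pi_j^{(n)}=\sigma_j$. Integration by parts gives
$$\gamma_\sigma=\sum_j\left(B(\cdot,j)^\top p_j+D(\cdot,j)^\top\sigma_j\right).$$
By choosing $B$ and $D$, we can therefore make $\gamma_\sigma=0$ any prescribed list of $k$ homogeneous linear equations of order at most $n$ in $\pi$. The entries of $B$ and $D$ are the coefficients of these equations.

Divide $\pi$ into $G$ blocks of length $M$. Let $\xi_i\in\mathbb R^{nG}$ collect the values of $\Xi_iJ$ on the blocks. Let $q:[0,1]\to\mathbb R^{nG}$ be given by Lemma 3.3, for $m=M$ and a set of $nG$ points. An $M$-fold primitive $Q$ of $q$ is of class $C^{2M-}\subset C^s$. We prescribe:

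(a) the equation $\sum_j\pi_j^{(n)}=0$;

(b) for each block, $M-n$ equations stating that its image under $J$ lies in $E$;

(c) the equations $Q(t)\cdot\xi_i(t)=0$ for $0\le i\le M$.

These are $G(M-n)+M+2\le k$ equations, and we let the remaining ones be trivial. Equation (a) gives (MF), with $h=e_1$.

Suppose that $\gamma_\sigma=0$. By (b) and Lemma 3.4, $\xi_i=\varphi^{(i)}$ for some $\varphi\in W^{M,1}([0,1];\mathbb R^{nG})$. We claim that
$$Q^{(j)}\cdot\varphi^{(i)}=0\quad\text{whenever } i+j\le M.$$
For $j=0$ this is (c). If it holds for $j$, and $i+j<M$, then differentiation gives $Q^{(j+1)}\cdot\varphi^{(i)}=-Q^{(j)}\cdot\varphi^{(i+1)}=0$. The claim follows by induction.

In particular, $q\cdot\varphi=0$. Lemma 3.3 gives $\varphi=0$, so $\pi=0$ and $\sigma=0$. ∎

**Remark 4.3.** At the threshold, the theorem gives
$$(n+1)(k-n-3)\le\mathcal N(n,k,2n)\le(n+1)k .$$

If the constraint is an equality, a signed measure with $\gamma_\sigma=0$ is a multiplier with $\lambda=0$. So when $s\ge2n$ and $\#\mathcal A>kM/(M-n)$, every admissible process with a $C^s$ system has a nonzero abnormal multiplier. No choice of constraint qualification can change this.

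Finally, $k\ge2$ is needed in i) if (MF) is retained. With one control and two scenarios, fix any nonzero $\sigma_2$. Then $\gamma_\sigma=0$ is a Volterra equation of the second kind for $\sigma_1$, and so it has a solution.

### 4.2. Infinite parameter sets

The next theorem determines which measures occur as multipliers under (MF).

**Theorem 4.4.** *Let $\mathcal A$ be a compact metric space, and let $n\ge1$.*

i) *There is an independent system of class $C^{2n-}$ with $n$ states, two controls and $D=(1,0)$.*

ii) *For this system and $\psi=0$, every nonnegative $\mu\in\mathfrak M_\infty$ is the unique multiplier of (LQ), for a suitable bounded $\gamma$. If $\mu_t(\mathcal A)=1$ a.e., then $\gamma$ is also of class $C^{2n-}$. Conversely, every multiplier of a problem satisfying (MF) has $\mu\in\mathfrak M_\infty$.*

iii) *Let $\Lambda$ be a probability measure with infinite support. Then $dt\otimes\Lambda$ is not the unique multiplier of any problem (P) with $n$ states and a system of class $C^{2n}$, whatever the number of controls.*

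For example, Lebesgue measure on $[0,1]^2$ can be the unique multiplier of a problem with $n$ states and a $C^s$ system if and only if $s<2n$.

For infinitely smooth systems, only the scenarios that stay active over an interval create an obstruction. For a closed set $\Gamma\subset[0,1]\times\mathcal A$ and a nonempty open interval $I\subset(0,1)$, put
$$S_I=\{\alpha: I\times\{\alpha\}\subset\Gamma\},\qquad \kappa(\Gamma)=\sup_I\#S_I .$$

**Theorem 4.5.** *Let $\Gamma\subset[0,1]\times\mathcal A$ be closed.*

i) *If a $C^\infty$ system with $k$ controls and any number of states is independent on $\Gamma$, then $\kappa(\Gamma)\le k$.*

ii) *If $k\ge2$ and $\kappa(\Gamma)\le k-1$, there is a $C^\infty$ system with one state and $k$ controls that satisfies (MF) and is independent on $\Gamma$. There is also a $C^\infty$ function $\psi\ge0$ with zero set $\Gamma$. With these data, every nonnegative $\mu\in\mathfrak M_\infty$ concentrated on $\Gamma$ is the unique multiplier of (LQ), for a suitable bounded $\gamma$. If $k=2$ and $\mu_t(\mathcal A)=1$ a.e., then $\gamma$ is $C^\infty$ as well.*

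**Corollary 4.6.** *If $\mathcal A$ is countable, every multiplier has product form. If $\mathcal A$ is uncountable, there is a problem (LQ) with $n=1$, $k=2$ and $C^\infty$ coefficients that satisfies (MF), and whose unique multiplier is singular with respect to every measure $dt\otimes\Lambda$.*

*Proof.* In the countable case, let $\Lambda$ charge every point. An uncountable compact metric space contains a copy of $\{0,1\}^{\mathbb N}$. On this copy, put $\tau(\alpha)=\sum_i2^{-i}\alpha_i$. Let $\Gamma$ be the set of pairs $(\tau(\alpha),\alpha)$, and let $\mu$ be the image of fair coin-tossing measure under $\alpha\mapsto(\tau(\alpha),\alpha)$.

The set $\Gamma$ is closed, $\kappa(\Gamma)=0$, and the time marginal of $\mu$ is Lebesgue measure. Theorem 4.5 applies. By Fubini's theorem, $(dt\otimes\Lambda)(\Gamma)=0$ for every $\Lambda$. ∎

**Remark 4.7.** In Mayer form, this problem satisfies hypotheses S1)–S9) and (MFC) of [1]. Its constraint is $x+u_1-\psi\le0$, and $\gamma_1=1$ (see Section 5.2).

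In the notation of [1], stationarity in $u_1$ gives $r=-1+O(\delta)$ on $\mathcal O_\delta$, and hence $r=-1$ on $\mathcal M(\alpha)$. The complementarity condition of [1, Thm. 4.4] would then force $dt\otimes\Lambda$ to be concentrated on $\Gamma$, which is impossible. By Corollary 4.6, averaging the stationarity condition over the scenarios does not repair that theorem.

**Example 4.8.** Let $\mathcal A=\mathbb R/\mathbb Z$, and let $\eta$ be any probability measure on a closed nowhere dense set $Z\subset\mathcal A$. Put $\Gamma=\{(t,\alpha):t-\alpha\in Z\}$, and let $\mu_t$ be the image of $\eta$ under $\zeta\mapsto t-\zeta$. Then $\kappa(\Gamma)=0$. So $\mu$ is the unique multiplier of a problem with $n=1$, $k=2$ and $C^\infty$ coefficients.

Take Lebesgue measure for $\Lambda$. Then $\mu^\alpha$ is the translate of $\eta$ by $\alpha$. The system of Section 5.2 has $A=0$ and $C=1$, so (3.3) gives
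$$p(t,\alpha)=-\mu^\alpha((t,1]).$$
If $\eta$ is a point mass, almost every costate jumps. If $\eta$ is the Cantor measure, almost every costate is a Cantor staircase, and no $\mu_t$ has an atom.

These phenomena can also be stated without multipliers. They show that finitely many worst-case scenarios need not suffice, even if the scenarios may vary with time.

**Corollary 4.9.** *Consider one of the problems in Theorem 4.4 ii) or Theorem 4.5 ii). Let $\alpha_1(\cdot),\dots,\alpha_J(\cdot)$ be Borel maps from $[0,1]$ to $\mathcal A$ such that $\mu$ is not concentrated on the union of their graphs. If the constraint is imposed only on these graphs, then $u=0$ is no longer a local minimizer in $L^\infty$.*

## 5. PROOFS OF THEOREMS 4.4 AND 4.5

### 5.1. Proof of Theorem 4.4

Take $q$ from Lemma 3.3, with $m=n$. The construction starts from the equation $y^{(n)}+qy=u_2$ and the constraint $u_1+y\le0$. Variation of constants makes the coefficients $n$ orders smoother than $q$.

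Let $F(t,\alpha)$ be the companion matrix of this equation. Thus $Fe_1=-qe_n$ and $Fe_i=e_{i-1}$ for $i\ge2$. Let $\dot\Phi=F\Phi$, with $\Phi(0,\alpha)$ the identity, and put
$$c=\Phi^\top e_1,\qquad b=\Phi^{-1}e_n .$$
For $0\le i\le n-1$, we have $c^{(i)}=\Phi^\top e_{i+1}$ and $b^{(i)}=(-1)^i\Phi^{-1}e_{n-i}$. Consequently,
$$c^{(n)}=-qc,\qquad b^{(n)}=(-1)^{n+1}qb, \tag{5.1}$$
$$c\cdot b^{(i)}=0\quad(0\le i\le n-2),\qquad c\cdot b^{(n-1)}=(-1)^{n-1}. \tag{5.2}$$
The functions $b$ and $c$ are of class $C^n$, and $q$ is of class $C^{n-}$. By (5.1), $b$ and $c$ are therefore of class $C^{2n-}$. Define the system
$$A=0,\qquad B=(0,b),\qquad C=c^\top,\qquad D=(1,0).$$

For $\sigma\in\mathfrak M$, put
$$P(t)=\int_t^1c(\tau)\sigma_\tau\,d\tau\in C^*(\mathcal A)^n,\qquad \pi(t)=b(t)\cdot P(t).$$
Fubini's theorem gives
$$\gamma_\sigma(t)=\big(\langle1,\sigma_t\rangle,\ \langle1,\pi(t)\rangle\big). \tag{5.3}$$
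By (5.2), $\pi^{(i)}=b^{(i)}\cdot P$ for $i\le n-1$, so $\pi\in W^n$. Differentiating once more and using (5.1) and (5.2), we find
$$(-1)^n\pi^{(n)}+q\pi=\sigma_t. \tag{5.4}$$

Suppose that $\gamma_\sigma=0$. Then $\langle1,\sigma_t\rangle=0$ and $\langle1,\pi^{(n)}\rangle=0$ almost everywhere. Pairing (5.4) with $1$ gives $\langle q,\pi\rangle=0$, first almost everywhere and then everywhere by continuity. Lemma 3.3 yields $\pi=0$, and (5.4) yields $\sigma=0$. This proves i).

The first assertion of ii) now follows from Lemma 3.2, and the last is Lemma 3.1. Suppose that $\mu_t(\mathcal A)=1$ a.e., and take $\sigma=\mu$ above. Then $\gamma_1=1$ and
$$(-1)^n\gamma_2^{(n)}=1-\langle q,\pi\rangle .$$
By (5.4), the maps $\pi,\dots,\pi^{(n-1)}$ are Lipschitz in norm. Leibniz's rule shows that $\langle q,\pi\rangle$ is of class $C^{n-}$. Hence $\gamma_2$ is of class $C^{2n-}$.

For iii), suppose that $(\nu,\mu)$ is a multiplier with $\mu=dt\otimes\Lambda$. Proposition 4.1 gives a nonzero $\sigma=\varsigma\mu$, with $\varsigma$ bounded and $\gamma_\sigma=0$. For small $\varepsilon>0$, the measure $\mu+\varepsilon\sigma$ is nonnegative and concentrated on the active set. Thus $(\nu,\mu+\varepsilon\sigma)$ is another multiplier. ∎

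### 5.2. Proof of Theorem 4.5

For i), suppose that $S_I$ contains $k+1$ points. Apply Proposition 4.1 to counting measure on these points, with $s=2n(k+1)$. The resulting $\sigma$ contradicts independence.

We prove ii) in three steps.

*Step 1: the data.* Consider the rectangles $I\times U$ disjoint from $\Gamma$, where $I$ is a relatively open interval of $[0,1]$ with rational endpoints and $U$ belongs to a countable base of $\mathcal A$. They cover the complement of $\Gamma$. For each rectangle, choose a countable dense subset of the continuous functions $\phi:\mathcal A\to[0,1]$ that vanish outside $U$. Enumerate the resulting pairs as $(I_j,\phi_j)$.

Choose smooth functions $\chi_j\ge0$ that are positive exactly on $I_j$. Choose inductively nonzero smooth functions $\beta_j$, compactly supported in $I_j$ and mutually orthogonal in $L^2$. Each step imposes only finitely many linear conditions, so this is possible. Rescale so that $\|\chi_j\|_{C^j}+\|\beta_j\|_{C^j}\le2^{-j}$, and put
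$$\psi=\sum_j\chi_j(t)\phi_j(\alpha),\qquad b=\sum_j\beta_j(t)\phi_j(\alpha).$$
Both functions are $C^\infty$, and the zero set of $\psi$ is $\Gamma$.

The set $S=\bigcup_IS_I$ is countable, because it suffices to use rational intervals. For distinct $a,a'\in S$, the functions that separate $a$ and $a'$ form a dense open subset of $C(\mathcal A)$. By Baire's theorem, some $\theta\in C(\mathcal A)$ is injective on $S$. Define
$$A=0,\qquad B=(0,\dots,0,b),\qquad C=1,\qquad D=(1,\theta,\dots,\theta^{k-2},0).$$
Condition (MF) holds with $h=e_1$.

Let $\sigma\in\mathfrak M$ be concentrated on $\Gamma$, and put $P(t)=\int_t^1\sigma_\tau\,d\tau$. On $I_j$, the function $\langle\phi_j,P(t)\rangle$ is a constant $d_j$, with $|d_j|\le\|\sigma\|$. Therefore
$$\gamma_\sigma(t)=\Big(\langle1,\sigma_t\rangle,\dots,\langle\theta^{k-2},\sigma_t\rangle,\ \sum_jd_j\beta_j(t)\Big). \tag{5.5}$$
The last component is always $C^\infty$. By Lemma 3.2 and (5.5), it only remains to prove independence. Assume that $\gamma_\sigma=0$.

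*Step 2: locating $P(t)$.* Orthogonality gives $d_j=0$ for all $j$. For each rectangle $I\times U$ above, $P(t)$ therefore vanishes on $U$ when $t\in I$. Hence $P(t)$ is concentrated on $\Gamma_t$, for every $t$.

Fix $t\in(0,1)$ and an open interval $I\subset(0,1)$ containing $t$. Since $\Gamma$ is closed,
$$S_I=\bigcap_{\tau\in I\cap\mathbb Q}\Gamma_\tau .$$
Partition $\mathcal A\setminus S_I$ into Borel sets $E_\tau\subset\mathcal A\setminus\Gamma_\tau$, for $\tau\in I\cap\mathbb Q$. Then
$$|P(t)|(E_\tau)=|P(t)-P(\tau)|(E_\tau)\le|\sigma|(I\times E_\tau).$$
Summing over $\tau$ gives $|P(t)|(\mathcal A\setminus S_I)\le|\sigma|(I\times\mathcal A)$. The right-hand side tends to zero as $I$ shrinks to $t$. So $P(t)$ is concentrated on
$$S(t)=\bigcup_{I\ni t}S_I\subset S .$$
This union is directed, and hence has at most $k-1$ points.

*Step 3: locating $\sigma_t$.* By Step 2, $\sigma$ is concentrated on $[0,1]\times S$. For $a\in S$, the function $t\mapsto P(t)(\{a\})$ is absolutely continuous, with derivative $-\sigma_t(\{a\})$. This derivative vanishes almost everywhere on the zero set of the function, which contains every $t\in(0,1)$ with $a\notin S(t)$.

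Since $S$ is countable, $\sigma_t$ is concentrated on $S(t)$ for almost every $t$. The first $k-1$ components of (5.5) now form a Vandermonde system for at most $k-1$ masses, at distinct values of $\theta$. Hence $\sigma_t=0$ almost everywhere. ∎

### 5.3. Proof of Corollary 4.9

The functions $\mathcal Lw-\psi\phi$, with $w$ bounded and $\phi\in C([0,1]\times\mathcal A)$, form a dense subspace of $L^1([0,1];C(\mathcal A))$. Indeed, a measure in $\mathfrak M_\infty$ that annihilates them is concentrated on $\{\psi=0\}$ and has $\gamma_\sigma=0$, so it vanishes.

Put $\zeta(t,\alpha)=\min_j\operatorname{dist}(\alpha,\alpha_j(t))$. By hypothesis, $\int\zeta\,d\mu>0$. By density, we can choose $w$ and $\phi$ so that the bounded function
$$\varrho(t)=\max_\alpha|\mathcal Lw-\psi\phi-\zeta|$$
satisfies $2\int\varrho\,d\mu<\int\zeta\,d\mu$.

Let $w'=w-\varrho e_1$. In both constructions $Be_1=0$ and $De_1=1$, so
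$$\psi\phi+\zeta-2\varrho\le\mathcal Lw'\le\psi\phi+\zeta .$$
On the given graphs $\zeta=0$, so $\mathcal L(\delta w')\le\psi$ there for small $\delta>0$. On the other hand,
$$\int\gamma\cdot w'\,dt=\int\mathcal Lw'\,d\mu>0 .$$
The control $\delta w'$ therefore has negative cost for all small $\delta>0$. ∎

## 6. CONCLUSION

For a scalar mixed constraint, the number of scenarios that can be independent depends on the smoothness of the linearized data in time. With at least two controls, it is unlimited below $C^{2n}$. From $C^{2n}$ on, it is asymptotic to $kM/(M-n)$ as $k\to\infty$, and it equals the classical value $k$ once $s\ge2n(k+1)$.

The Mangasarian–Fromovitz condition bounds the time density of a multiplier and imposes no other restriction on it. For an uncountable parameter set, a general maximum principle must therefore admit measures that are not of product form, even for $C^\infty$ data.

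We have not determined the additive constant in Theorem 4.2. Nor have we decided, for a fixed $k$, which sets with $\kappa(\Gamma)=k$ admit an independent $C^\infty$ system.
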